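# A Short Proof of Convergence of SMALSE-M for Strictly Convex Quadratic Problems with Separable and Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This note gives a short, self-contained proof of the convergence theorem of Dostál and Beremlijski for the inexact augmented Lagrangian algorithm SMALSE-M. The cost is a strictly convex quadratic, the equality constraints are linear, and the inequality constraints are separable, convex, and differentiable, with nonzero gradients where active. For a feasible problem, the iterates converge to the solution without any further constraint qualification, and the multipliers converge if the solution is regular. For an infeasible problem, the iterates converge to the solution of the nearest feasible problem, provided that this problem exists and the inner tolerances tend to zero. The proof follows one scalar sequence and needs no preliminary bound on the iterates.*

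**Keywords**

Augmented Lagrangians, constraint qualification, infeasible problems, SMALSE-M.

## 1. Introduction

Consider the problem

$$\min_{x\in\Omega_{SE}} f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx, \tag{1}$$

where $x\in\mathbb R^n$ is split into blocks $x_i\in\mathbb R^{n_i}$ and

$$\Omega_S=\{x: h_i(x_i)\le0,\ i=1,\dots,s\},\qquad \Omega_{SE}=\{x\in\Omega_S: Bx=0\}.$$

The matrix $A$ is symmetric positive definite with smallest eigenvalue $\alpha$, the matrix $B\in\mathbb R^{m\times n}$ may have dependent rows, and the functions $h_i$ are convex and differentiable. Unconstrained variables form a block with $h_i\equiv-1$. The set $\Omega_S$ is nonempty, but $\Omega_{SE}$ may be empty.

SMALSE-M is a variant of the method of multipliers of Hestenes [9] and Powell [11], with a fixed penalty and an adaptive inner precision. Dostál and Kozubek [8] showed that its feasibility errors and projected gradients tend to zero on feasible problems. The theorem on the iterates themselves is due to Dostál and Beremlijski [7]. Their argument starts from the result of [8] and bounds the iterates by means of active sets, saddle point systems, and a singular value decomposition, assuming that the active blocks are bounded. It then passes to cluster points. This last step omits a term (see Sec. 6), and the infeasible case is only sketched.

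Infeasible problems were also studied by Chiche and Gilbert [4] for quadratic programs, and by Dai and Zhang [5] and Andrews, Carpentier, and Taylor [2] for convex programs. The closest general theory is that of [2]. Like Rockafellar's classical analysis [12], it works with summability conditions on the errors. The theorem of [7] allows the tolerances in the infeasible case to tend to zero arbitrarily slowly.

Our aim is to prove all three parts of that theorem directly from the algorithm, without the boundedness assumption. We follow the difference between the values of the augmented Lagrangian at the solution and at the current iterate. Two short lemmas about this gap replace the result of [8], the boundedness analysis, and the study of cluster points of the iterates. For the infeasible case we add a geometric argument which Beretta, Cesari, Colomboni, and Paudice [3] introduced for the subgradient method. It is given here in full, and no result of the cited papers is used in the proofs.

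## 2. KKT Conditions

For a fixed $\varrho>0$, the augmented Lagrangian and its gradient in $x$ are

$$L(x,\lambda)=f(x)+\lambda^TBx+\frac\varrho2\|Bx\|^2,\qquad g(x,\lambda)=(A+\varrho B^TB)x-b+B^T\lambda. \tag{2}$$

The $i$th constraint is *active* at $x\in\Omega_S$ if $h_i(x_i)=0$, and *free* otherwise. The *projected gradient* $g^P=g^P(x,\lambda)$ has the blocks

$$g_i^P=g_i+\mu_i\nabla h_i(x_i),\qquad 
\mu_i=\begin{cases}\dfrac{\max\{0,-g_i^T\nabla h_i(x_i)\}}{\|\nabla h_i(x_i)\|^2}& \text{if } i \text{ is active},\\[2mm] 0&\text{if } i \text{ is free}.\end{cases} \tag{3}$$

This is the definition of [7]. Here, as there, it presupposes that the gradients of active constraints are nonzero.

If $\Omega_{SE}\ne\emptyset$, then Eq. (1) has a unique solution $\widehat x$. A vector $\lambda$ is a *Lagrange multiplier* if $g^P(\widehat x,\lambda)=0$. Equivalently, $g_i(\widehat x,\lambda)$ is zero for each free $i$ and a nonpositive multiple of $\nabla h_i(\widehat x_i)$ for each active $i$. Such a vector need not exist.

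A small projected gradient means that $L$ is almost minimized over $\Omega_S$.

**Lemma 1.** *If $x,y\in\Omega_S$ and $\lambda\in\mathbb R^m$, then*

$$L(y,\lambda)-L(x,\lambda)\ge\frac\alpha4\|y-x\|^2+\frac\varrho2\|B(y-x)\|^2-\frac1\alpha\|g^P(x,\lambda)\|^2. \tag{4}$$

*Proof:* Put $v=y-x$. If $i$ is active at $x$, convexity gives $\nabla h_i(x_i)^Tv_i\le h_i(y_i)\le0$. Hence, by Eq. (3),

$$g^Tv\ge(g^P)^Tv\ge-\frac\alpha4\|v\|^2-\frac1\alpha\|g^P\|^2.$$

The left-hand side of Eq. (4) equals $g^Tv+\frac12v^TAv+\frac\varrho2\|Bv\|^2$, and $v^TAv\ge\alpha\|v\|^2$. □

## 3. SMALSE-M

We take the algorithm in the form given in [7].

**Algorithm 1** (SMALSE-M). Choose $0<\eta_k\le\eta$, $0<\beta<1$, $M_0>0$, $\varrho>0$, and $\lambda^0\in\mathbb R^m$. For $k=0,1,2,\dots$, perform the following steps.

*Step 1.* Find $x^k\in\Omega_S$ with

$$\|g^P(x^k,\lambda^k)\|\le\min\{M_k\|Bx^k\|,\eta_k\}. \tag{5}$$

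*Step 2.* Set

$$\lambda^{k+1}=\lambda^k+\varrho Bx^k. \tag{6}$$

*Step 3.* If $k>0$, $M_{k-1}=M_k$, and

$$L(x^k,\lambda^k)<L(x^{k-1},\lambda^{k-1})+\frac\varrho2\|Bx^k\|^2, \tag{7}$$

set $M_{k+1}=\beta M_k$. Otherwise set $M_{k+1}=M_k$.

Below, $\{x^k\}$, $\{\lambda^k\}$, and $\{M_k\}$ are any infinite sequences generated by these rules.

## 4. The Lagrangian Gap

Feasible and infeasible problems can be treated together. The *nearest feasible problem* and its unique solution $\bar x$ are defined by

$$\bar d=\arg\min\{\|d\|:d\in B\Omega_S\},\qquad \bar x=\arg\min\{f(x):x\in\Omega_S,\ Bx=\bar d\}. \tag{8}$$

If Eq. (1) is feasible, then $\bar d=0$ and $\bar x=\widehat x$. Otherwise we suppose that $\bar d$ exists, as the statement in [7] does (see Rem. 1). We shall use the gap $\gamma_k$, the error $\varepsilon_k$, the residual $r^k$, and the shifted multiplier $u^k$ (the last also for $k=-1$):

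$$\begin{aligned}
\gamma_k&=L(\bar x,\lambda^k)-L(x^k,\lambda^k), &\varepsilon_k&=\|g^P(x^k,\lambda^k)\|^2/\alpha,\\
r^k&=Bx^k-\bar d, & u^k&=\lambda^{k+1}/\varrho-(k+1)\bar d.
\end{aligned} \tag{9}$$

They satisfy

$$\lambda^k=\varrho(u^{k-1}+k\bar d),\qquad u^k=u^{k-1}+r^k,\qquad \bar d^{\,T}r^k\ge0. \tag{10}$$

The second relation is Eq. (6). The third holds because $\bar d$ is the projection of the origin onto the convex set $B\Omega_S$. Lemma 1 gives

$$\frac\alpha4\|x^k-\bar x\|^2\le\gamma_k+\varepsilon_k, \tag{11}$$

so our task is to bound $\gamma_k$ and $\varepsilon_k$ from above.

We first show that the gap is small infinitely often. The proof averages the primal iterates, a standard device for dual methods (see, e.g., [10]).

**Lemma 2.** $\liminf_{k\to\infty}\gamma_k\le0$.

*Proof:* By Eq. (10),

$$\begin{aligned}
\gamma_k&=f(\bar x)-f(x^k)-\varrho\big(u^{k-1}+(k+1)\bar d\big)^Tr^k-\frac\varrho2\|r^k\|^2\\
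&\le f(\bar x)-f(x^k)-\frac\varrho2\big(\|u^k\|^2-\|u^{k-1}\|^2\big).
\end{aligned}$$

Suppose that $\gamma_k\ge\delta>0$ for all $k>J$, and let $y^N\in\Omega_S$ be the mean of $x^{J+1},\dots,x^{J+N}$. Averaging and the convexity of $f$ give

$$f(y^N)+\frac{\varrho}{2N}\|u^{J+N}\|^2\le f(\bar x)-\delta+\frac\varrho{2N}\|u^J\|^2.$$

Since $f$ is coercive and bounded below, $\{y^N\}$ is bounded and $\|u^{J+N}\|=O(\sqrt N)$. Therefore

$$By^N-\bar d=(u^{J+N}-u^J)/N\to0.$$

A cluster point $y$ of $\{y^N\}$ thus satisfies $y\in\Omega_S$, $By=\bar d$, and $f(y)\le f(\bar x)-\delta$. This contradicts Eq. (8). □

The next lemma limits the growth of the gap. For consecutive iterates of a feasible problem, it is a form of the estimate of the Lagrangian on which the semimonotonic algorithms are based (see [6] and [8]).

**Lemma 3.** *If $0\le j<k$, then*

$$\frac\varrho2\big(\|u^k-u^j\|^2-\|u^{k-1}-u^j\|^2+\|r^j\|^2\big)\le\gamma_j-\gamma_k+\varepsilon_j. \tag{12}$$

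*Proof:* As $L$ is affine in $\lambda$, Eq. (10) and Lem. 1 give

$$\begin{aligned}
\gamma_j-\gamma_k&=(\lambda^k-\lambda^j)^Tr^k+L(x^k,\lambda^j)-L(x^j,\lambda^j)\\
&\ge\varrho(u^{k-1}-u^j+r^j)^Tr^k+\frac\varrho2\|r^k-r^j\|^2-\varepsilon_j\\
&=\frac\varrho2\big(2(u^{k-1}-u^j)^Tr^k+\|r^k\|^2+\|r^j\|^2\big)-\varepsilon_j.
\end{aligned}$$

This is Eq. (12), since $u^k-u^j=(u^{k-1}-u^j)+r^k$. □

## 5. Convergence

For a feasible problem, let $\mathcal F$ be the set of indices of the variables whose constraints are free at $\widehat x$, and let $B_{*\mathcal F}$ consist of the corresponding columns of $B$. The solution is *regular* if $B_{*\mathcal F}$ has full row rank. We can now prove Thm. 1 of [7].

**Theorem 1.** *The sequences generated by Alg. 1 have the following properties.*

*(i) If $\Omega_{SE}\ne\emptyset$, then $x^k\to\widehat x$.*

*(ii) If, in addition, $\widehat x$ is regular, then Eq. (1) has exactly one Lagrange multiplier $\widehat\lambda$, and $\lambda^k\to\widehat\lambda$.*

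*(iii) If $\Omega_{SE}=\emptyset$, the nearest feasible problem Eq. (8) is defined, and $\eta_k\to0$, then $x^k\to\bar x$.*

*Proof:* (i) Here $r^k=Bx^k$ and $\gamma_k=f(\widehat x)-L(x^k,\lambda^k)$, so the negation of Eq. (7) reads

$$\gamma_k+\frac\varrho2\|r^k\|^2\le\gamma_{k-1}. \tag{13}$$

This inequality holds for all large $k$. If $M_k$ is eventually constant, it follows from Step 3. Otherwise $M_k\to0$, so Eq. (5) gives $\varepsilon_{k-1}\le\frac\varrho2\|r^{k-1}\|^2$ for large $k$, and it follows from Lem. 3 with $j=k-1$.

By Eq. (11), $\gamma_k\ge-\varepsilon_k\ge-\eta^2/\alpha$. Hence Eq. (13) shows that $\gamma_k$ converges and $r^k\to0$. Now $\lim\gamma_k\le0$ by Lem. 2, and $\varepsilon_k\le M_0^2\|r^k\|^2/\alpha\to0$. Thus Eq. (11) gives $x^k\to\widehat x$.

(ii) The constraints that are free at $\widehat x$ are free at $x^k$ for large $k$. Since $\varepsilon_k\to0$, we get $g_{\mathcal F}(x^k,\lambda^k)\to0$, that is, $B_{*\mathcal F}^T\lambda^k\to(b-A\widehat x)_{\mathcal F}$. The matrix $B_{*\mathcal F}^T$ has a left inverse, so $\lambda^k$ converges to the only solution $\widehat\lambda$ of

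$$B_{*\mathcal F}^T\lambda=(b-A\widehat x)_{\mathcal F}. \tag{14}$$

Equation (14) is the multiplier condition for the free blocks, so no other vector can be a multiplier. If $i$ is active at $\widehat x$, then Eq. (3) gives

$$g_i(x^k,\lambda^k)+\mu_i^k\nabla h_i(x_i^k)\to0,\qquad \mu_i^k\ge0.$$

A differentiable convex function has a continuous gradient, so $\nabla h_i(x_i^k)\to\nabla h_i(\widehat x_i)\ne0$. Hence $g_i(\widehat x,\widehat\lambda)$ is a nonpositive multiple of $\nabla h_i(\widehat x_i)$, and $\widehat\lambda$ is a multiplier.

(iii) In place of Eq. (13), we adapt the argument with last visits and obtuse angles from [3, Sec. 4]. Let $\delta>0$. Since $\varepsilon_k\le\eta_k^2/\alpha\to0$, Lem. 2 provides $J$ such that $\gamma_J\le\delta$ and $\varepsilon_j\le\delta$ for all $j\ge J$. As $\delta$ is arbitrary, by Eq. (11) it suffices to prove

$$\gamma_N\le(2m+3)\delta\qquad\text{for all }N\ge J. \tag{15}$$

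Suppose that this fails for some $N$. For $i=0,\dots,m+1$, put

$$t_i=\max\{k: J\le k\le N,\ \gamma_k\le(2i+1)\delta\},\qquad w_i=u^N-u^{t_i}.$$

Take $l<i$ and write $p=t_l$, $q=t_i$, so that $p\le q<N$. For $q<k\le N$,

$$\gamma_p+\gamma_q+\varepsilon_p+\varepsilon_q\le(4i+2)\delta<2\gamma_k.$$

Thus the right-hand sides of Eq. (12) for $j=p$ and $j=q$ have a negative sum. Add these two inequalities, drop the terms $\|r^j\|^2$, and sum over $k=q+1,\dots,N$. The sums telescope to

$$0>\|u^N-u^p\|^2-\|u^q-u^p\|^2+\|u^N-u^q\|^2=2w_l^Tw_i.$$

But $\mathbb R^m$ cannot contain $m+2$ vectors with pairwise negative inner products. Indeed, a linear dependence among $w_0,\dots,w_m$ can be written as

$$z=\sum_{i\in P}c_iw_i=\sum_{i\in Q}c_iw_i,$$

with $c_i>0$, $P\cap Q=\emptyset$, and $P\ne\emptyset$. The inner product of the two sums gives $\|z\|^2\le0$, whereas the first sum gives $z^Tw_{m+1}<0$. This contradiction proves Eq. (15). □

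**Remark 1.** The vector $\bar d$ exists whenever $B\Omega_S$ is closed. This is the case under the assumption of [7, Prop. 2], by which each set $\{x_i:h_i(x_i)\le0\}$ has a bounded boundary. A closed convex set with a bounded boundary is compact, the whole space, or a half-line in $\mathbb R$. Hence $\Omega_S$, and with it $B\Omega_S$, is the sum of a compact set and a finitely generated cone, and is closed.

**Remark 2.** The proof of (iii) uses neither Step 3 nor the emptiness of $\Omega_{SE}$. Thus, if $\bar d$ exists, then $x^k\to\bar x$ for any sequences that satisfy $x^k\in\Omega_S$, Eq. (6), and $g^P(x^k,\lambda^k)\to0$.

## 6. An Example

The first equality in Eq. (49) of [7] omits the quantity $(\lambda^k)^TBx^k+\frac\varrho2\|Bx^k\|^2$. When the multipliers are unbounded, $Bx^k\to0$ does not by itself make this quantity small. The importance of such products is known from sequential optimality conditions [1]. The following example shows that bounded iterates with vanishing feasibility errors and projected gradients need not approach the solution. Some further use of the algorithm, such as Lem. 2, is therefore necessary.

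**Example 1.** Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^3$ and $Bx=(x_1,x_3)$, where subscripts now denote coordinates. Take the single constraint $h(x)=\operatorname{dist}(x,K)^2-1$, with the compact convex set

$$K=\{z:\ z_1^2\le z_2(z_3-1),\ 0\le z_2\le2,\ 1\le z_3\le2\}.$$

The function $h$ is convex and differentiable, its gradient is nonzero where $h=0$, and $\Omega_S$ is compact. Since $(0,0,1)\in K$, the solution is $\widehat x=0$.

For $0<t<1$, put $p=(t,1,1+t^2)\in K$ and $v=(2t,-t^2,-1)$. By the inequality of arithmetic and geometric means, every $z\in K$ satisfies

$$v^T(z-p)=2tz_1-t^2z_2-(z_3-1)\le0.$$

Hence $x(t)=p+v/\|v\|$ is a boundary point of $\Omega_S$ with outer normal $v$. The second component of $g(x(t),\lambda)$ is $x_2(t)>0$, and the other two can be prescribed by the choice of $\lambda$. So there is $\lambda(t)$ with

$$g(x(t),\lambda(t))=-t^{-2}x_2(t)\,v,\qquad\text{and thus}\qquad g^P(x(t),\lambda(t))=0.$$

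As $t\to0$, we have $Bx(t)\to0$, but $x(t)\to(0,1,0)\ne\widehat x$.
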